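\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{proposition}[theorem]{\textbf{Proposition}}
\newtheorem{lemma}[theorem]{\textbf{Lemma}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\sat}{sat}
\newcommand{\Cmod}{\mathcal{C}_{\mathrm{mod}}}
\newcommand{\Cpred}{\mathcal{C}_{\mathrm{pred}}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}
\title{A Discrete-Time Super-Twisting Controller with the Least Worst-Case Mean-Square Sample Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An integrator with an $L$-Lipschitz perturbation is controlled from noise-free samples through a zero-order hold with period $h$. The modified implicit super-twisting controller is known to attain the least possible worst-case peak error $Lh^2$. Under a ramp perturbation, however, it makes this error at every sample. This paper determines how much of that persistent error is unavoidable. The least worst-case root-mean-square error of the samples, over all deterministic causal controllers, is proven to be exactly $\frac23Lh^2$. It is attained by adding a nonlinear predictor with two states, tuned to $L$, to the modified implicit controller. The known gain conditions, the duration of the transient and the peak error $Lh^2$ are retained. Conversely, against every causal controller some perturbation keeps the error at or above $\frac23Lh^2$ at all samples after the first two. No controller with a linear time-invariant steady state attains the optimum, and those with optimal peak error all have the root-mean-square error $Lh^2$.
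\end{abstract}

\section{Introduction}\label{sec:intro}
In continuous time, the Super-Twisting Controller (STC) removes the effect of a Lipschitz-continuous perturbation in finite time~\cite{Levant}. A digital implementation cannot do so, since the perturbation changes while the input is held. The accuracy of such an implementation is usually stated as a bound on the peak error in steady state.

By this measure the design problem is solved. The modified implicit STC of Andritsch \textit{et al.}~\cite{Andritsch} has the following properties, where $L$ is the Lipschitz constant and $h$ is the sampling period:
\begin{itemize}
\item it reaches its steady state in finite time, globally so under the gain conditions of~\cite{Seeber},
\item it has no discretization chattering,
\item its steady-state error does not depend on the gains, and
\item its peak error is $Lh^2$, which no causal controller can improve~\cite{Seeber}.
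\end{itemize}
The last property leaves a gap. The lower bound in~\cite{Seeber} concerns a single sample, whereas under a ramp of slope $L$ the controller has the error $Lh^2$ at all samples. It is therefore natural to ask how large an error a perturbation can \emph{sustain} against a well-chosen controller.

The starting point is a remark in~\cite{Andritsch}. The disturbance $\Delta_k$ of the sampled model used there is a virtual quantity and not a sample of the physical disturbance. The analyses in~\cite{Andritsch,Seeber} use only the bound $|\Delta_k|\le L$. If every such sequence could occur, an error of $Lh^2$ could be forced at every step. Here, the sequences that do occur are described exactly, and the controller of~\cite{Andritsch} is extended to use this description. For noise-free samples, known $L$ and the gains of~\cite{Seeber}, the extended controller keeps the four properties above, and in addition
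\begin{itemize}
\item the worst-case root-mean-square (RMS) error of its samples is $\frac23Lh^2$ instead of $Lh^2$,
\item no deterministic causal controller has a smaller one, and
\item it minimizes the worst case of every other power mean of the sample errors as well.
\end{itemize}
These are worst-case statements. For an individual perturbation the extension may increase the error.

Section~\ref{sec:related} states the problem and reviews earlier results. Section~\ref{sec:proposed} presents the controller and its optimality. Section~\ref{sec:eval} compares it with linear alternatives and evaluates it in examples. The longer proofs are in the appendices.

\subsection*{Mathematical Notations}
Write $y_+=\max(0,y)$, $y_+^2=(y_+)^2$ and $\sat(y)=\max(-1,\min(1,y))$, and let $\sign(0)=0$. The set of measurable functions $\Delta:[0,\infty)\to[-L,L]$ is denoted by $\D_L$.

\section{Related Work}\label{sec:related}
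Consider the plant
\begin{equation}\label{plant}
\dot x=u+\varphi,\qquad \dot\varphi=\Delta,\qquad \Delta\in\D_L,
\end{equation}
with $L>0$ and $u(t)=u_k$ on $[kh,(k+1)h)$ for $k=0,1,\dots$. Let $x_k=x(kh)$, and let $\varphi_k$ be the mean of $\varphi$ over that interval. As in~\cite{Andritsch}, the samples obey
\begin{equation}\label{model}
x_{k+1}=x_k+hu_k+h\varphi_k,\qquad \varphi_{k+1}=\varphi_k+h\Delta_k,
\end{equation}
where the second equation defines the virtual disturbance $\Delta_k$.

A \emph{causal controller} $\mathcal C$ is any sequence of maps $(x_0,\dots,x_k)\mapsto u_k$. For $1\le r<\infty$, its worst-case errors are
\begin{align*}
E_r(\mathcal C)&=\sup\ \limsup_{N\to\infty}\Big(\frac1N\sum_{k=0}^{N-1}|x_k|^r\Big)^{1/r},\\
E_\infty(\mathcal C)&=\sup\ \limsup_{k\to\infty}|x_k|,
\end{align*}
with the suprema taken over $x(0)$, $\varphi(0)$ and $\Delta\in\D_L$. Thus $E_1$ is the mean absolute error, $E_2$ the RMS error and $E_\infty$ the peak error.

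\subsection{Modified Implicit Discretization}
Implicit, semi-implicit and low-chattering discretizations of the super-twisting algorithm are found in~\cite{Brogliato,Xiong,Hanan}. They are compared in~\cite{Andritsch} with the controller $\Cmod$ given by
\begin{equation}\label{mod}
u_k=-\alpha\Psi_1(x_k)+\nu_{k+1},\quad \nu_{k+1}=\nu_k-h\beta\Psi_2(x_k),
\end{equation}
where $\Psi_2(x)=\sat(x/(h^2\beta))$ and
\begin{multline*}
\Psi_1(x)=\tfrac{h\beta}{\alpha}\Psi_2(x)\\
+\sign(x)\Big(\sqrt{\tfrac{h^2\alpha^2}{4}+(|x|-h^2\beta)_+}-\tfrac{h\alpha}{2}\Big).
\end{multline*}
Seeber and Andritsch~\cite[Remark~3.2, Theorem~3.4]{Seeber} prove the following. If
\begin{equation}\label{gains}
\beta>L,\qquad \alpha>\sqrt{\beta+L},
\end{equation}
then for all initial values and all $\Delta\in\D_L$ there is an index $K\ge0$ such that the loop \eqref{plant}, \eqref{mod} satisfies
\begin{equation}\label{deadbeat}
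x_{k+2}=h^2\Delta_k\qquad\text{for all }k\ge K.
\end{equation}
In this regime the controller compensates the last known mean of the perturbation, as in~\cite{Su}. The choice $\Delta\equiv L$ shows that $E_r(\Cmod)=Lh^2$ for every $r$. Condition~\eqref{gains} enters the present paper only through~\eqref{deadbeat}.

\subsection{Lower Bounds on the Peak Error}
By~\cite[Proposition~2.1]{Seeber}, for every causal controller and every $K$ some perturbation gives $\sup_{k\ge K}|x_k|\ge Lh^2$. Zapf \textit{et al.}~\cite{Zapf} prove lower bounds on the peak error for the double integrator. These arguments use mirrored perturbations that the controller cannot tell apart, an idea that is also used below. The perturbation first hides from the samples and then produces one large error, so the mean error is left undetermined.

\subsection{Set-Membership Estimation and Interpolation}
Tracking all states that agree with the data is classical in minimax control~\cite{Witsenhausen}. Shamma and Tu~\cite{Shamma} use such sets and their central estimates for peak-optimal disturbance rejection. Haimovich \textit{et al.}~\cite{Haimovich} differentiate a sampled signal with bounded second derivative by taking the midpoint of an interval computed from linear programs. Their constraints are an outer approximation, which suffices for the optimal peak error.

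The predictor below is also a midpoint estimate. What is added is an exact closed form, a reduction of its error dynamics to one scalar recursion, and the sharp mean-square bound for that recursion.

The $\Delta_k$ are scaled second differences of $\int\varphi$. It has been known since Favard that an interpolant may need a larger second derivative than such differences suggest, see~\cite{Favard,deBoor}.

\section{Proposed Controller}\label{sec:proposed}
Define the two moments of the disturbance on the $k$-th sampling interval,
\begin{align*}
A_k&=\int_0^1\tau\,\Delta(kh+\tau h)\dd\tau,\\
B_k&=\int_0^1(1-\tau)\,\Delta(kh+\tau h)\dd\tau .
\end{align*}
Integration by parts gives $\varphi((k+1)h)=\varphi_k+hA_k$ and $\varphi_k=\varphi(kh)+hB_k$. Hence
\begin{equation}\label{split}
\Delta_k=A_k+B_{k+1}.
\end{equation}
Consecutive virtual disturbances are coupled, because $A_k$ and $B_k$ stem from the same piece of $\Delta$.

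For a design bound $\Lambda>0$ and $y\le\Lambda$ let
\[
g_\Lambda(y)=\big(\sqrt\Lambda-\sqrt{\Lambda-y_+}\big)^2
=\frac{y_+^2}{\big(\sqrt\Lambda+\sqrt{\Lambda-y_+}\big)^2}.
\]
This function is nondecreasing in $y$ and nonincreasing in $\Lambda$. The predictor starts at $p_0=q_0=0$ and reads
\begin{equation}\label{pred}
\begin{gathered}
p_{k+1}=g_\Lambda(q_k+\Delta_k),\qquad q_{k+1}=g_\Lambda(p_k-\Delta_k),\\
\hat\Delta_k=\tfrac12(p_k-q_k).
\end{gathered}
\end{equation}
With $\hat\Delta_{-2}=\hat\Delta_{-1}=0$, the proposed controller $\Cpred$ is
\begin{equation}\label{proposed}
\begin{aligned}
\xi_k&=x_k+h^2\hat\Delta_{k-2},\\
\nu_{k+1}&=\nu_k-h\beta\Psi_2(\xi_k),\\
u_k&=-\alpha\Psi_1(\xi_k)+\nu_{k+1}-h(\hat\Delta_{k-1}-\hat\Delta_{k-2}).
\end{aligned}
\end{equation}
It is causal: at step $k$ the value $\varphi_{k-1}=(x_k-x_{k-1})/h-u_{k-1}$ is known, and with it $\Delta_{k-2}$ and $\hat\Delta_{k-1}$.

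For the analysis, introduce the normalized prediction error and the normalized uncertainty,
\[
e_k=\frac{\Delta_k-\hat\Delta_k}{\Lambda},\qquad H_k=1-\frac{p_k+q_k}{2\Lambda},
\]
and, for $|e|\le H$, the function
\[
F(H,e)=1-\tfrac12\big(1-\sqrt{H+e}\big)_+^2-\tfrac12\big(1-\sqrt{H-e}\big)_+^2 .
\]
Call a finite or infinite sequence $\Delta_0,\Delta_1,\dots$ \emph{$\Lambda$-realizable} if it arises through \eqref{split} from some $\Delta\in\D_\Lambda$.

\begin{proposition}\label{prop:real}
A sequence is $\Lambda$-realizable if and only if
\begin{equation}\label{test}
p_k-\Lambda\le\Delta_k\le\Lambda-q_k,
\end{equation}
or equivalently $|e_k|\le H_k$, holds successively at each of its indices. In this case \eqref{pred} is well defined, and the values of $A_k$ over all $\Delta\in\D_\Lambda$ that produce $\Delta_0,\dots,\Delta_{k-1}$ form the interval
\begin{equation}\label{interval}
p_k-\tfrac\Lambda2\le A_k\le\tfrac\Lambda2-q_k .
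\end{equation}
Moreover,
\begin{equation}\label{Hrec}
H_0=1,\qquad H_{k+1}=F(H_k,e_k)\in[\tfrac12,1].
\end{equation}
\end{proposition}

\begin{proof}
By scaling let $\Lambda=h=1$, and write $g=g_1$. First consider one interval $[0,1]$ with moments $A$ and $B$. For $\theta\in[0,1]$, the disturbance that equals $1$ before $\theta$ and $-1$ after $\theta$ has
\[
B=\tfrac12-(1-\theta)^2,\qquad A=\theta^2-\tfrac12=g(\tfrac12+B)-\tfrac12 .
\]
It minimizes $(1-\theta)A-\theta B=\int_0^1(\tau-\theta)\Delta(\tau)\dd\tau$. It therefore has the least $A$ among all disturbances with the same $B$. (For $\theta=1$, note that $B=\frac12$ forces $\Delta=1$ almost everywhere.) By symmetry and convexity, the attainable pairs are exactly those with $|B|\le\frac12$ and
\begin{equation}\label{lens}
g(\tfrac12+B)-\tfrac12\le A\le\tfrac12-g(\tfrac12-B).
\end{equation}
Up to a linear change of coordinates, this is the familiar reachable set of a double integrator.

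Statement \eqref{interval} holds for $k=0$. Assume it for $k$. The values $\Delta_0,\dots,\Delta_{k-1}$ and $A_k$ do not restrict $\Delta$ on $[k+1,k+2]$, so $B_{k+1}$ is free in $[-\frac12,\frac12]$. By \eqref{split}, the possible values of $\Delta_k$ are exactly those in \eqref{test}. Once such a value is fixed, the least possible value of $\frac12+B_{k+1}$ is $(q_k+\Delta_k)_+$, and that of $\frac12-B_{k+1}$ is $(p_k-\Delta_k)_+$. By \eqref{lens} and the monotonicity of $g$, the extreme values of $A_{k+1}$ are $p_{k+1}-\frac12$ and $\frac12-q_{k+1}$. All values between them occur by convexity. This proves \eqref{interval}, and the criterion \eqref{test} for finite sequences.

For an infinite sequence, the disturbances that produce its initial segments form nested weak-$*$ compact subsets of $L^\infty(0,\infty)$. If none is empty, they have a common element.

Finally, the interval \eqref{interval} is nonempty, so $0\le p_k+q_k\le1$ and $H_k\in[\frac12,1]$. The identities
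\begin{gather*}
q_k+\Delta_k=1-(H_k-e_k),\quad p_k-\Delta_k=1-(H_k+e_k),\\
g(1-y)=(1-\sqrt y)_+^2\quad\text{for }y\ge0
\end{gather*}
give the equivalence of \eqref{test} with $|e_k|\le H_k$, and \eqref{Hrec}.
\end{proof}

Recursion \eqref{Hrec} shows why the peak error cannot persist. A large error reveals the disturbance and so lowers the bound on the next error. For example, $|e_k|=1$ implies $|e_{k+1}|\le\frac12$. The next lemma quantifies this effect over a whole window.

\begin{lemma}\label{lem:rms}
Let $|e_k|\le H_k$ and \eqref{Hrec} hold for all $k$. Then, for all $j\ge0$ and $N\ge1$,
\[
\sum_{k=j}^{j+N-1}e_k^2\le\frac49\,(N+2).
\]
\end{lemma}

Lemma~\ref{lem:rms} is proven in Appendix~\ref{app:rms}.

\begin{theorem}\label{thm:upper}
Let $0<L\le\Lambda$ and $\Delta\in\D_L$, and let the gains satisfy \eqref{gains}. For arbitrary initial values, let $K$ be an index for which $\Cmod$ achieves \eqref{deadbeat}. With the same initial values and disturbance, $\Cpred$ achieves
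\begin{align}
x_{k+2}&=h^2(\Delta_k-\hat\Delta_k)&&\text{for }k\ge K,\label{steady}\\
|x(t)|&\le Lh^2&&\text{for }t\ge(K+2)h,\label{peak}
\end{align}
and, for all $j\ge K+2$ and $N\ge1$,
\begin{equation}\label{window}
\frac1N\sum_{k=j}^{j+N-1}x_k^2\le\Big(1+\frac2N\Big)\Big(\frac23\Lambda h^2\Big)^2 .
\end{equation}
The steady-state error does not depend on $\alpha$ and $\beta$. For $\Delta\equiv0$ the two controllers coincide, so no discretization chattering occurs.
\end{theorem}

\begin{proof}
Let $\bar u_k=-\alpha\Psi_1(\xi_k)+\nu_{k+1}$. From \eqref{model} and \eqref{proposed},
\[
\xi_{k+1}=\xi_k+h\bar u_k+h\varphi_k,\qquad \xi_0=x_0 .
\]
Thus $\xi_k$ is exactly the state of the loop with $\Cmod$. Now \eqref{deadbeat} gives \eqref{steady}, and Proposition~\ref{prop:real} with Lemma~\ref{lem:rms} gives \eqref{window}. The predictor does not involve the gains, and it stays at zero if $\Delta\equiv0$.

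To prove \eqref{peak}, let $\bar p_k$ and $\bar q_k$ solve \eqref{pred} with $L$ in place of $\Lambda$. The monotonicity of $g_\Lambda(y)$ in both arguments yields $0\le p_k\le\bar p_k$ and $0\le q_k\le\bar q_k$ by induction. By \eqref{interval} with the bound $L$,
\[
\hat\Delta_k-A_k\le\tfrac12p_k+\tfrac L2-\bar p_k\le\tfrac L2,
\]
and likewise $A_k-\hat\Delta_k\le\frac L2$. Since $|B_{k+1}|\le\frac L2$, equations \eqref{split} and \eqref{steady} give $|x_{k+2}|\le Lh^2$ for $k\ge K$.

Now let $k\ge K+1$. By \eqref{model} and \eqref{steady},
\[
h\big(u_{k+1}+\varphi((k+1)h)\big)=-x_{k+1}+h^2(A_k-\hat\Delta_k).
\]
For $t=(k+1+\tau)h$ with $\tau\in[0,1]$, Taylor's formula then gives
\[
|x(t)|\le(1-\tau)|x_{k+1}|+\tfrac{\tau+\tau^2}{2}Lh^2\le Lh^2.\qedhere
\]
\end{proof}

Note that \eqref{peak} contains $L$ and not $\Lambda$. Overestimating the disturbance therefore does not affect the peak bound.

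A midpoint estimate is best for a single step. A different input might conceivably pay off at later steps. The next theorem rules this out: every sequence of error magnitudes that $\Cpred$ can show in steady state can be imposed, sample by sample, on any controller.

\begin{theorem}\label{thm:lower}
Let $\Lambda=L$ and $\Delta^*\in\D_L$, and let $e_k^*$ be the normalized prediction errors for $\Delta^*$. For every causal controller $\mathcal C$ and every $x(0)$ there are $\varphi(0)$ and $\Delta\in\D_L$ such that
\begin{equation}\label{dominate}
|x_{k+2}|\ge Lh^2|e_k^*|\qquad\text{for all }k\ge0 .
\end{equation}
In particular, some perturbation gives $|x_k|\ge\frac23Lh^2$ for all $k\ge2$. If the gains satisfy \eqref{gains}, then $\Cpred$ minimizes $E_r$ over all causal controllers for every $r\in[1,\infty]$, and
\begin{equation}\label{values}
E_r(\Cpred)=\begin{cases}\frac23Lh^2&\text{for }1\le r\le2,\\ Lh^2&\text{for }r=\infty.\end{cases}
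\end{equation}
\end{theorem}

\begin{proof}
Set $\varphi_0=0$ and construct the $\Delta_k$ recursively. The values $\Delta_0,\dots,\Delta_{k-1}$ determine $x_{k+1}$, $u_{k+1}$ and $\varphi_k$. By \eqref{model},
\[
x_{k+2}=h^2(\Delta_k-\gamma_k),
\]
where $\gamma_k=-(x_{k+1}+hu_{k+1}+h\varphi_k)/h^2$ is already fixed. Choose $\Delta_k=\hat\Delta_k\pm L|e_k^*|$, with the plus sign if $\hat\Delta_k\ge\gamma_k$ and the minus sign otherwise. This ensures \eqref{dominate}.

Since $F$ is even in $e$, the signs do not influence the uncertainty. By induction, $H_k$ equals the value $H_k^*$ that belongs to $\Delta^*$, and $|e_k|=|e_k^*|\le H_k^*=H_k$. By Proposition~\ref{prop:real}, a single $\Delta\in\D_L$ produces the whole sequence. The initial value $\varphi(0)=-hB_0$ gives $\varphi_0=0$.

For $\Delta^*\equiv\frac89L$, the predictor has $p_k=\frac49L$ and $q_k=0$ for all $k\ge1$. Hence $e_0^*=\frac89$, and $e_k^*=\frac23$ for $k\ge1$. This proves the second claim.

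The errors $E_r$ do not depend on any finite number of samples. Therefore \eqref{steady} and \eqref{dominate} give $E_r(\mathcal C)\ge E_r(\Cpred)$. For $r\le2$, the second claim, the power mean inequality and \eqref{window} give
\[
\tfrac23Lh^2\le E_r(\Cpred)\le E_2(\Cpred)\le\tfrac23Lh^2 .
\]
For $r=\infty$, note that $1-F(H,0)\le(1-H)^2$. Alternate ever longer runs of $e_k=0$ with single steps $e_k=H_k$. The resulting sequence is $L$-realizable and has $\limsup e_k=1$. Together with \eqref{peak}, this completes the proof.
\end{proof}

The range $r\le2$ in \eqref{values} is nearly the largest possible. One has
\[
F(1,\tfrac{80}{81})=F(\tfrac{77}{81},\tfrac{76}{81})=\tfrac{49}{81},\qquad F(\tfrac{49}{81},0)=\tfrac{77}{81},
\]
so after one step the errors $e_k$ can alternate between $0$ and $\frac{76}{81}$. By Theorem~\ref{thm:lower}, every causal controller has $E_r\ge2^{-1/r}\frac{76}{81}Lh^2$. This exceeds $\frac23Lh^2$ for $r\ge2.03$.

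In practice only a conservative bound on $\Delta$ may be known, which weakens \eqref{window}. The predictor can then find $\Lambda$ by itself. Fix $\varepsilon>0$ and start with $\Lambda=0$, where $g_0=0$. Whenever \eqref{test} fails, replace the update of $p$ and $q$ in \eqref{pred} by the reset
\begin{equation}\label{reset}
\Lambda\leftarrow(1+\varepsilon)\max(\Lambda,|\Delta_k|),\qquad p_{k+1}=q_{k+1}=0 .
\end{equation}

\begin{proposition}\label{prop:adapt}
For every $L>0$ for which the gains satisfy \eqref{gains}, the controller \eqref{proposed} with the reset rule \eqref{reset} has $E_\infty=Lh^2$ and $E_2\le\frac23(1+\varepsilon)Lh^2$.
\end{proposition}

\begin{proof}
The proof of \eqref{steady} holds for any sequence $\hat\Delta_k$. Apply Proposition~\ref{prop:real} with the time origin shifted to the last restart of the predictor. It shows that a reset can occur only while $\Lambda<L$, so $\Lambda\le(1+\varepsilon)L$ at all times. The first reset makes $\Lambda$ positive, and each further one multiplies it by at least $1+\varepsilon$. There are thus finitely many resets, after which \eqref{test} always holds.

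If $\Lambda$ remains zero, then $\Delta_k=\hat\Delta_k=0$ for all $k$. Otherwise Lemma~\ref{lem:rms} gives the RMS bound. Furthermore, $|\Delta_k-\hat\Delta_k|\le L$ holds after the last reset. For $\Lambda\ge L$ this was shown in the proof of Theorem~\ref{thm:upper}, and for $\Lambda<L$ it follows from $|e_k|\le1$. Theorem~\ref{thm:lower} gives $E_\infty\ge Lh^2$.
\end{proof}

\section{Evaluation in Closed Form}\label{sec:eval}

\subsection{Comparison with Linear Steady States}
It may be asked whether a linear filter could replace \eqref{pred}. Say that a controller has a \emph{linear steady state} if there is an absolutely summable real sequence $(c_j)$ with $c_0=1$ such that
\begin{equation}\label{linear}
x_{k+2}-h^2\sum_{j=0}^kc_j\Delta_{k-j}\to0
\end{equation}
for all initial values and all $\Delta\in\D_L$. Under \eqref{gains}, $\Cmod$ is of this type. So is every proper, finite-dimensional, linear time-invariant controller that contains an integrator and stabilizes the sampled plant. Indeed, its sensitivity function $S$ has a double zero at $z=1$ and satisfies $S(\infty)=1$, and $\sum_jc_jz^{-j}=z^2S(z)/(z-1)^2$.

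\begin{proposition}\label{prop:linear}
Every controller with a linear steady state has
\[
E_2\ge\frac{2\sqrt2\,\mathrm e^2}{\pi^3}Lh^2>0.674\,Lh^2>\tfrac23Lh^2 .
\]
If it also has $E_\infty\le Lh^2$, then $c_j=0$ for all $j\ge1$, and $E_2=Lh^2$.
\end{proposition}

Proposition~\ref{prop:linear} is proven in Appendix~\ref{app:linear}. The dead-beat response \eqref{deadbeat} is thus the only linear steady state with optimal peak error.

\subsection{Ramp and Triangular Perturbations}
Let $\Lambda=L$. For $\Delta\equiv cL$ with $0\le c\le1$, the predictor has $p_k=Lg_1(c)\le cL$ and $q_k=0$ for $k\ge1$. The steady-state error of $\Cpred$ is
\[
\big(c-\tfrac12(1-\sqrt{1-c})^2\big)Lh^2,
\]
compared with $cLh^2$ for $\Cmod$. The improvement is small for small $c$, and the error is halved for $c=1$. The worst ramp is not the steepest one, but the one with $c=\frac89$.

Next let $\Delta$ equal $L$ or $-L$ on each sampling interval, with the same value on the first two. Then $|e_0|=1$ and $H_1=\frac12$. If $H_k=\frac12$, the interval \eqref{interval} is a point. This gives $\hat\Delta_k=A_k$, $|e_k|=\frac12$ and $H_{k+1}=\frac12$. Hence $\Cpred$ has $|x_k|=\frac12Lh^2$ throughout the steady state.

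Table~\ref{tab} collects these values. Its last row is a perturbation that the samples of $\Cmod$ do not see, and for which $\Cpred$ is worse.

\begin{table}[t]
\centering
\caption{Steady-state sample errors in units of $Lh^2$, for $\Lambda=L$.}
\label{tab}
\begin{tabular}{lcccc}
\hline
&\multicolumn{2}{c}{$\Cmod$}&\multicolumn{2}{c}{$\Cpred$}\\
Disturbance $\Delta$&peak&RMS&peak&RMS\\
\hline
worst case over $\D_L$&$1$&$1$&$1$&$2/3$\\
constant $L$&$1$&$1$&$1/2$&$1/2$\\
constant $8L/9$&$8/9$&$8/9$&$2/3$&$2/3$\\
$\pm L$, switching every $10h$&$1$&$\sqrt{0.9}$&$1/2$&$1/2$\\
$\pm L$, switching at $2h,3h,\dots$&$0$&$0$&$1/2$&$1/2$\\
\hline
\end{tabular}
\end{table}

\subsection{Measurement Noise}
Since $g_\Lambda(\frac34\Lambda)=\frac14\Lambda$, any sequence bounded by $\frac12\Lambda$ keeps $p_k,q_k\le\frac14\Lambda$ and is $\Lambda$-realizable. Suppose that $x_k+n_k$ is measured, with $|n_k|\le\bar n$. The measurements obey \eqref{model}, with $\Delta_k$ increased by $(n_{k+2}-2n_{k+1}+n_k)/h^2$. They are therefore the exact samples of a plant with the bound $L'=L+8\bar n/h^2$. If $\Lambda$ and the gains are chosen for $L'$, Theorem~\ref{thm:upper} applies to the measured samples with $L'$ in place of $L$. Optimality is not claimed in this case.

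\section{Conclusion}
With noise-free samples and a zero-order hold, an $L$-Lipschitz perturbation can force peaks of size $Lh^2$, but an RMS sample error of only $\frac23Lh^2$. Both limits are attained at once by the modified implicit STC together with a two-state predictor tuned to $L$, under the known gain conditions and with no longer transient. A reset rule removes $L$ from the predictor at an arbitrarily small loss in RMS error. The least RMS error of the continuous-time signal $x(t)$, and the least RMS error under measurement noise, are not determined here.

\appendices

\section{Proof of Lemma~\ref{lem:rms}}\label{app:rms}
The squared error is first written as a function of two consecutive uncertainties. A rearrangement then reduces the claim to sequences of period two, which are treated directly.

\subsection{The Squared Error}
For $b\in[\frac12,1]$ let $\sigma(b)=1-\sqrt{2(1-b)}$. This is an increasing bijection onto $[0,1]$, with inverse $b=\frac12+\sigma-\frac12\sigma^2$. Divide the square $[\frac12,1]^2$ into
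\begin{align*}
R_1&=\{(a,b):\sigma(b)^2\le2a-1\},\\
R_2&=\{(a,b):\sigma(b)^2\ge2a-1\}.
\end{align*}
Throughout, $m=a+b$. The condition that defines $R_2$ is equivalent to $m\ge1+\sqrt{2a-1}$. Define
\[
W(a,b)=\begin{cases}(a-\sigma(b)^2)^2&\text{on }R_1,\\ am^2-\frac14m^4&\text{on }R_2.\end{cases}
\]
On the common boundary, with $t=\sigma(b)$, one has $a=\frac12(1+t^2)$ and $m=1+t$. There both expressions equal $\frac14(1-t^2)^2$, and both have the partial derivative $1-t^2$ with respect to $a$. So $W$ and $\partial_aW$ are continuous. On $R_2$, the bounds $m\le1+a\le2$ give $W=\frac14m^2(4a-m^2)\ge-(1-a)^2$. Hence
\begin{equation}\label{Wlow}
W\ge-\tfrac14\qquad\text{on }[\tfrac12,1]^2 .
\end{equation}

Next it is shown that
\begin{equation}\label{We}
e_k^2=W(H_k,H_{k+1}).
\end{equation}
Put $a=H_k$, $b=H_{k+1}$ and $e=|e_k|$. If $a+e\ge1$, then $b=1-\frac12(1-\sqrt{a-e})^2$. Thus $\sigma(b)^2=a-e\le2a-1$, so $(a,b)\in R_1$ and \eqref{We} holds. If $a+e<1$, then $b=F(a,e)$ reads
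\[
m=\sqrt{a+e}+\sqrt{a-e}.
\]
The right-hand side decreases in $e$, and $e<1-a\le a$. Thus $m\ge1+\sqrt{2a-1}$ and $(a,b)\in R_2$. Squaring twice gives $e^2=am^2-\frac14m^4$.

\subsection{Reduction to Period Two}
On $R_1$, the derivative $\partial_aW=2(a-\sigma(b)^2)$ is nonincreasing in $b$. On $R_2$,
\[
\partial_b\partial_aW=2m+2a-3m^2\le0,
\]
because $m\ge1$ and $m^2\ge2a$. By continuity, $\partial_aW$ is nonincreasing in $b$ on the whole square. For $a\le a'$ and $b\le b'$, integration over $[a,a']$ gives
\begin{equation}\label{monge}
W(a,b)+W(a',b')\le W(a,b')+W(a',b).
\end{equation}

The following exchange argument is classical, see~\cite{Lorentz}. Let $a_0\le\dots\le a_N$ be the values $H_j,\dots,H_{j+N}$ in increasing order. By \eqref{We},
\[
\sum_{k=j}^{j+N-1}e_k^2+W(H_{j+N},H_j)=\sum_{i=0}^NW(a_i,a_{\rho(i)})
\]
for a permutation $\rho$. If $\rho(i)<\rho(i+1)$, exchanging these two values does not decrease the sum, by \eqref{monge}. Finitely many exchanges lead to $\rho(i)=N-i$. With \eqref{Wlow},
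\[
\sum_{k=j}^{j+N-1}e_k^2\le\frac14+\frac12\sum_{i=0}^N\big(W(a_i,a_{N-i})+W(a_{N-i},a_i)\big).
\]
Since $\frac14<\frac49$, the lemma follows from
\begin{equation}\label{two}
\Phi:=W(a,b)+W(b,a)\le\tfrac89\qquad\text{on }[\tfrac12,1]^2 .
\end{equation}

\subsection{Proof of \eqref{two}}
Assume $a\le b$, and put $s=\sigma(a)$ and $t=\sigma(b)$. Then $s^2\le t^2\le2t-t^2=2b-1$. Hence $(b,a)\in R_1$ and $W(b,a)=(b-s^2)^2$.

\noindent\textbf{Case 1:} $(a,b)\in R_1$, that is, $s^2+t^2\le2s$.

Write $s=\mu-\delta$ and $t=\mu+\delta$ with $\delta\ge0$. The case condition becomes $\delta+\delta^2\le\mu-\mu^2\le\frac14$, so
\[
D:=\delta^2\le\tfrac14(3-2\sqrt2)<\tfrac1{22}.
\]
Let $\eta=\mu-\frac13$, which satisfies $9\eta^2\le4$. With $X=b-s^2$ and $Y=a-t^2$ one has $\Phi=X^2+Y^2$ and
\[
X+Y=\tfrac43-3\eta^2-3D,\qquad X-Y=2\delta(\tfrac43+\eta).
\]
Adding the squares of these two expressions gives
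\begin{align*}
2\Phi-\tfrac{16}9&=-(8-9\eta^2-22D)\eta^2+\tfrac{32}3D\eta+9D^2-\tfrac89D\\
&\le-3\eta^2+\tfrac{32}3D\eta+9D^2-\tfrac89D\\
&\le\tfrac{256}{27}D^2+9D^2-\tfrac89D\\
&=\tfrac1{27}D\,(499D-24)\le0 .
\end{align*}

\noindent\textbf{Case 2:} $(a,b)\in R_2$.

Let $y=m-1\in[0,1]$. The case condition reads $y^2\ge2s-s^2$. It implies $s\le y$, so $s=\theta y$ for some $\theta\in[0,1]$. Since $4a=2+4s-2s^2$ and $2(b-s^2)=1+2y-2s-s^2$,
\begin{align*}
4\Phi&=(2+4s-2s^2)(1+y)^2-(1+y)^4\\
&\quad+(1+2y-2s-s^2)^2\\
&=2+4y-4y^3-y^4+4y^2s-8ys^2\\
&\quad+s^2(4s+s^2-2y^2).
\end{align*}
By the case condition, the last term is at most $3s^4\le3\theta^4y^3$. Thus
\[
4\Phi\le2+4y-4y^3-y^4+(4\theta-8\theta^2+3\theta^4)\,y^3 .
\]
For $\theta\le\frac12$, the bracket is at most $4\theta-7\theta^2\le\frac47$. For $\theta\ge\frac12$, it is at most $\theta(2-\theta)(2-3\theta)\le\frac12<\frac47$. Moreover, $y^4\ge\frac12y-\frac3{16}$ by convexity. Therefore
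\[
4\Phi\le\tfrac{35}{16}+\tfrac72y-\tfrac{24}7y^3 .
\]
On $y\ge0$, the right-hand side is largest at $y=\frac7{12}$, where it equals $\frac{511}{144}<\frac{32}9$. This proves \eqref{two} and the lemma.\qed

\section{Proof of Proposition~\ref{prop:linear}}\label{app:linear}
By scaling let $L=h=1$. Equation \eqref{split} then reads
\begin{equation}\label{hat}
\Delta_k=\int_{-1}^1(1-|\tau|)\,\Delta(k+1+\tau)\dd\tau .
\end{equation}
This average multiplies a harmonic of frequency $\omega$ by $G(\omega)=(2\sin(\omega/2)/\omega)^2$. Let $P(z)=\sum_jc_jz^j$.

Take $\Delta(t)=\sign(\cos\omega t)$, with $\omega\in(0,\pi)$ and $\omega/\pi$ irrational. Its Fourier series converges in mean square on bounded intervals and may be inserted into \eqref{hat} term by term. By \eqref{linear}, $x_{k+2}$ approaches an absolutely convergent trigonometric series in $k$. Its frequencies $n\omega$, for odd integers $n$, are distinct modulo $2\pi$. Its mean square is therefore at least that of its fundamental, whose amplitude is $\frac4\pi G(\omega)|P(\mathrm e^{\mathrm i\omega})|$. So
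\[
E_2\ge\tfrac{2\sqrt2}{\pi}\,G(\omega)\,|P(\mathrm e^{\mathrm i\omega})|
\]
for almost every $\omega\in(0,\pi)$. As in Bode's sensitivity integral, take logarithms and average over $(0,\pi)$. By Jensen's inequality for analytic functions, the mean of $\ln|P(\mathrm e^{\mathrm i\omega})|$ is at least $\ln|c_0|=0$. The mean of $\ln(2\sin(\omega/2))$ is zero and that of $\ln\omega$ is $\ln\pi-1$. Hence the mean of $\ln G$ is $\ln(\mathrm e^2/\pi^2)$, which proves the first claim.

For the second claim, let $w$ be the piecewise linear function on $[0,\infty)$ with the node values $w(0)=0$ and $w(j+1)=c_j$. By \eqref{linear} and \eqref{hat},
\[
x_k-\int_0^kw(\tau)\Delta(k-\tau)\dd\tau\to0 .
\]
Choose disjoint time windows of growing length that end at integers $k_i$, and set $\Delta(t)=\sign w(k_i-t)$ on the $i$-th window. Since $w$ is integrable, this shows $E_\infty\ge\int_0^\infty|w|\dd\tau$. Now $\int_0^1|w|\dd\tau=\frac12$, and for $j\ge0$
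\[
\int_{j+1}^{j+2}|w|\dd\tau\ge\frac{|c_j+c_{j+1}|}2\ge\frac{|c_j|-|c_{j+1}|}2 .
\]
If $c_{j+1}\ne0$, the first inequality is strict when $c_jc_{j+1}<0$, and the second is strict otherwise. Summing over $j$ gives $\int_0^\infty|w|\dd\tau\ge1$, with equality only if $c_j=0$ for all $j\ge1$. In that case $x_{k+2}-\Delta_k\to0$, and $\Delta\equiv1$ gives $E_2=1$.\qed

\end{document}
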